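# When Empirical Bayes Closes the Deconfounding Window: A Phase Transition for Spectral Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally deconfounded gradient boosting relies on a window of stopping times in which the signal has been learned and the hidden confounder has not. This window has been established for a fixed spectral loss. The proposed algorithm, however, re-estimates the loss by empirical Bayes after every boosting step. We ask whether the window survives this feedback, and find a phase transition when the number of covariates $p$ is of order $\sqrt n$. For linear base learners we derive the limiting risk at every iteration. If $\sqrt n\ll p\ll n$, the window runs from order $n/p$ to order $\sqrt n$ iterations. If $p=O(\sqrt n)$, it shrinks asymptotically to a single point. For decision stumps the transition concerns consistency itself. Above the threshold, up to a logarithmic factor, a stopping rule based on the fitted variance component recovers sparse additive signals under latent-class confounding. Below it, we give a model in which the trees learn the confounder first and every stopping time is inconsistent, although a fixed spectral loss succeeds.

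**Keywords:** boosting, confounding, early stopping, empirical Bayes, mixed models

## 1 Introduction

A hidden confounder that affects many covariates shows up in the leading singular directions of the design matrix. Spectral deconfounding downweights these directions (Ćevid et al., 2020). Nava, Bühlmann and Sigrist (2026), henceforth NBS, bring this idea to gradient boosting. They prove that, with linear base learners and suitable fixed weights, boosting is asymptotically unbiased whenever the number of iterations satisfies $1\ll m\ll\min(n,p)$.

Their Algorithm 2 does not keep the weights fixed. It reads the spectral loss as the likelihood of a mixed model and refits the variance components to the current residual at each iteration. The residual thus determines how fast each of its own directions is learned. This paper asks whether this self-tuned algorithm still has a deconfounding window. The answer depends on the ratio $p/\sqrt n$, which plays no role for fixed weights.

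We obtain four results. First, we show that for any base learner the empirical-Bayes step measures the squared norm of the residual's least-squares coefficients. Second, for linear base learners we find the whole limiting risk path and characterize the consistent stopping times. Third, we show that in this setting the BLUP-corrected cross-validation of NBS misses the window, and we give a consistent stopping rule. Fourth, we establish the transition for decision stumps. In one and the same model, self-tuned stump boosting is consistent when $n=p^{3/2}$ and inconsistent at every stopping time when $n=p^3$.

**Organization of the paper.** Section 2 reviews earlier work and analyzes a single empirical-Bayes step. Section 3 treats linear base learners, Section 4 treats trees, and Section 5 concludes. All proofs are in the appendices.

**Notation.** The design $X\in\mathbb R^{n\times p}$ has rank $p<n$, singular values $d_1\ge\dots\ge d_p$ and left singular vectors $u_i$. We write $P$ for the projector onto $\operatorname{col}(X)$ and decompose $v\in\mathbb R^n$ as
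$$v=Xa(v)+v^\perp,\qquad a(v)=(X^\top X)^{-1}X^\top v .$$
The Euclidean and operator norms are $\|\cdot\|$. We put $\|v\|_n=\|v\|/\sqrt n$ and $\langle v,w\rangle_n=\langle v,w\rangle/n$, and $e_j$ is the $j$th unit vector. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $p$ or the iteration, and $a_n\ll b_n$ means $a_n/b_n\to0$.

## 2 Background on spectral boosting and empirical Bayes

### 2.1 Fixed spectral losses

In the confounding model
$$X=H\Gamma+E,\qquad Y=f_0(X)+H\delta+\varepsilon,\tag{1}$$
the matrix $H\in\mathbb R^{n\times q}$ is unobserved. Confounding is dense if $d_q(\Gamma)\gtrsim\sqrt p$. Error bounds are known for penalized estimators in linear models (Ćevid et al., 2020), additive models (Scheidegger et al., 2025) and generalized linear models (Wang and Shah, 2025). These results allow $p\gg n$. They use the Trim transform or the LAVA penalty (Chernozhukov et al., 2017) at a prescribed level. Ulmer et al. (2025) justify a fixed spectral objective for random forests. To our knowledge, no earlier result describes the estimation error when the transformation is refitted along the boosting path.

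### 2.2 The self-tuned algorithm

For $\theta=(\sigma_r^2,\sigma_e^2)\in[0,\infty)\times(0,\infty)$, let
$$\Sigma_\theta=\sigma_r^2XX^\top+\sigma_e^2I_n,\qquad L(r)=\min_\theta\{\log\det\Sigma_\theta+r^\top\Sigma_\theta^{-1}r\}.$$
Starting from $\hat f_0=0$, put $r_m=Y-\hat f_m$, let $\theta_m=(\sigma_{r,m}^2,\sigma_{e,m}^2)$ be any minimizer for $r_m$, and update
$$\hat f_{m+1}=\hat f_m+\nu\,\Pi_m\Sigma_{\theta_m}^{-1}r_m.\tag{2}$$
Here $\nu>0$ is a fixed learning rate and $\Pi_m$ is the least-squares projection performed by the base learner. This is Algorithm 2 of NBS, initialized at the empirical-Bayes estimate. We call it *self-tuned boosting*.

The alternating scheme is due to Sigrist (2022). That random effects can absorb fixed effects is familiar from spatial statistics (Hodges and Reich, 2010) and from boosting with clustered data (Griesbach et al., 2021). Yao et al. (2026) use variance components to stop a gradient flow, but their training operator does not change over time.

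### 2.3 What the empirical-Bayes step computes

**Proposition 2.1 (One empirical-Bayes step).** *Let $r^\perp\ne0$. A minimizer $\theta$ in $L(r)$ exists. Write $\Sigma=\Sigma_\theta$, $z=X^\top\Sigma^{-1}r$ and $\kappa=\operatorname{tr}(X^\top X)/(pd_p^2)$. Then:*

*(a) $\|z\|^2\le\operatorname{tr}(X^\top\Sigma^{-1}X)$, with equality if $\sigma_r^2>0$.*

*(b) $(n-\kappa p)\sigma_e^2\le\|r^\perp\|^2\le n\sigma_e^2$.*

*(c) $\big|p\sigma_r^2-\|a(r)\|^2\big|\le3\kappa p\sigma_e^2/d_p^2$.*

*(d) If $\nu\le\sigma_e^2$ and $\Pi$ is an orthogonal projector, then $L(r-\nu\Pi\Sigma^{-1}r)\le L(r)-\nu\|\Pi\Sigma^{-1}r\|^2$.*

Part (a) is the classical likelihood equation (see MacKay, 1992). Part (c) is a deterministic counterpart, useful for $p\ll n$, of results on misspecified variance components (Jiang et al., 2016; Dicker and Erdogdu, 2016). Since it holds for every $r$, it applies to residuals produced by an adaptive algorithm.

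**Some intuition.** A candidate base function $v$ is judged by
$$\langle v,\Sigma^{-1}r\rangle=\langle v^\perp,r^\perp\rangle/\sigma_e^2+a(v)^\top z.\tag{3}$$
While a linear signal remains in the residual, part (c) gives $z\approx p\,a(r)/\|a(r)\|^2$. The random effect has absorbed the signal, which contributes only order $p$ to (3), in place of order $n$. The noise contributes order $\sqrt n$. The part of $H\delta$ outside $\operatorname{col}(X)$ can contribute order $n/p$. These three quantities cross at $p=\sqrt n$.

## 3 The Risk Path of Self-Tuned Boosting with Linear Base Learners

As in Section 3 of NBS, we take $\Pi_m=P$ and consider a sequence of realized data sets
$$Y=f_0+g_0+\varepsilon,\qquad f_0,g_0\in\operatorname{col}(X),$$
with signal $f_0$ and confounding term $g_0$. Let $\hat P_H=\sum_{i\le q}u_iu_i^\top$.

**Assumption 1 (Spiked design).** The number $q$ is fixed, $p\to\infty$ and $p/n\to0$. Uniformly in $i$, we have $\gamma_i:=d_i^2/(np)\asymp1$ for $i\le q$ and $\lambda_i:=d_i^2/n\asymp1$ for $i>q$.

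**Assumption 2 (Separation and noise).** We have $S:=\|f_0\|_n^2\asymp1$, $\|g_0\|_n\asymp1$, $\|\varepsilon\|_n^2\to\sigma^2>\nu$, and
$$\|\hat P_Hf_0\|_n+\|(I-\hat P_H)g_0\|_n+\|P\varepsilon\|_n\to0 .$$

For $i\le q$ put $g_i=\langle g_0,u_i\rangle/\sqrt n$, and define
$$Q(t)=\sum_{i\le q}\frac{g_i^2}{\gamma_i}e^{-2t/\gamma_i},\qquad \Psi(\omega)=\frac1p\sum_{i>q}\frac{\omega^2\lambda_i}{1+\omega\lambda_i},$$
$$T_0=\frac{nS}{2\nu p},\qquad T(t)=T_0+\frac{\sigma^2p}{\nu}\int_0^t\Psi^{-1}\!\Big(\frac{nQ(s)}{\sigma^2p^2}\Big)\,ds .$$
Let $t(m)$ be the inverse of $T$, extended by $0$ for $m\le T_0$ and by $\infty$ for $m\ge T(\infty)$.

**Theorem 3.1 (Risk path).** *Under Assumptions 1 and 2,*
$$\sup_{m\ge0}\Big|\,\|\hat f_m-f_0\|_n^2-S\Big(1-\frac m{T_0}\Big)_+-\sum_{i\le q}g_i^2\big(1-e^{-t(m)/\gamma_i}\big)^2\Big|\to0 .$$
*Moreover, $T(\infty)-T_0\asymp n/p+\sqrt n$.*

**Corollary 3.2 (The deconfounding window).** *Let $m_n$ be any sequence of stopping times.*

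*(a) If $p\gg\sqrt n$, then $\|\hat f_{m_n}-f_0\|_n\to0$ if and only if $\liminf m_n/T_0\ge1$ and $m_n\ll\sqrt n$.*

*(b) If $p=O(\sqrt n)$, then $\|\hat f_{m_n}-f_0\|_n\to0$ if and only if $m_n/T_0\to1$.*

**Discussion.** The separation conditions are those of NBS, and $p/n\to0$ is their sufficient condition for vanishing variance. Since $\|\Sigma_\theta^{-1}\|=1/\sigma_e^2$, the condition $\nu<\sigma^2$ corresponds to their $\nu<1$.

The assumptions hold in probability in the following *Gaussian factor model* (Appendix B.2). In (1), let $f_0=X\beta_0$, and let the rows of $H$, $E$ and $\varepsilon$ be independent $\mathcal N(0,I_q)$, $\mathcal N(0,\Sigma_E)$ and $\mathcal N(0,\sigma^2)$ variables, with $\sigma^2>\nu$. The eigenvalues of $\Sigma_E$ are of order one, $d_1(\Gamma)\asymp d_q(\Gamma)\asymp\sqrt p$, $\|\beta_0\|\asymp\|\delta\|\asymp1$, $\Gamma\beta_0\to0$ and $1\ll p\ll n$.

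Self-tuning moves both ends of the fixed-weight window $1\ll m\ll p$. The squared signal error now decreases linearly, over order $n/p$ iterations. If $p=O(\sqrt n)$, every stopping time in the fixed-weight window therefore leaves the entire signal unlearned. If $p\gg\sqrt n$ and $q=1$, the norm of the absorbed confounding term is asymptotically
$$\min\Big\{|g_1|,\ \frac{\nu m}{\sigma}\sqrt{\frac{\bar\lambda}{n\gamma_1}}\Big\},\qquad\bar\lambda=\frac1p\sum_{i>1}\lambda_i .$$
The confounder thus enters at a constant speed that does not depend on its effect size $g_1$.

### 3.1 Choosing the stopping iteration

NBS select $m$ by $K$-fold cross-validation, adding the best linear unbiased predictor (BLUP) $\sigma_r^2X_{\rm val}X_{\rm tr}^\top\Sigma^{-1}r$ of the random effect to the validation prediction. Let $\hat m_{\rm CV}$ minimize the resulting mean squared error over a finite grid containing $0$. The folds have equal size and $K\ge2$ is fixed.

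**Theorem 3.3 (Failure of BLUP-corrected cross-validation).** *In the Gaussian factor model, let $\sqrt n\ll p\ll n$, and let the condition number of $\Sigma_E$ be at most $2-c$ for some $c>0$. Then*
$$\hat m_{\rm CV}\le(1-1/K+o_P(1))\,T_0,\qquad\|\hat f_{\hat m_{\rm CV}}-f_0\|_n^2\ge S/K-o_P(1).$$

The proof shows that each fold prefers the untrained model $m=0$ to all iterations beyond the left edge of its own window. At $m=0$ the BLUP is a ridge predictor, whereas inside the window the total prediction is essentially that of least squares.

Proposition 2.1(c) suggests an alternative. A dense confounder contributes only $O(1/p)$ to $\|a(r)\|^2$, so $p\sigma_r^2$ measures the unlearned linear signal. For a tolerance $\eta_n\to0$, define
$$\hat m=\min\big\{m:\ p\sigma_{r,m}^2+\|\Pi_m\Sigma_{\theta_m}^{-1}r_m\|_n^2\le\eta_n\big\}.\tag{4}$$
The second term detects unlearned nonlinear signal and is needed in Section 4.

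**Proposition 3.4 (Variance-component stopping).** *Under Assumptions 1 and 2, if $p/n+1/p\ll\eta_n\ll1$, then $\|\hat f_{\hat m}-f_0\|_n\to0$.*

## 4 A Phase Transition for Tree-Boosting

A linear base learner never sees the first term of (3). It always learns the signal first, and self-tuning only distorts the time scale. Trees see both terms, so the order of learning can change.

We now use least-squares decision stumps. All sample vectors, including $Y$, $f_0(X)$ and the columns of $X$ and $H$, are centered. The following model describes, for example, genotypes sampled from unobserved subpopulations.

**Assumption 3 (Latent classes).** The observations $(x,h,y)$ are i.i.d., and the following hold for fixed $q$ and constants $c,C>0$.

- (i) The vector $h\in\{0,1\}^q$ is the dummy coding of a label with $q+1$ classes, each of probability at least $c$.
- (ii) Given $h$, the coordinates $x_j\in\{0,\dots,k_j\}$ are independent, with $1\le k_j\le C$. The vector $\phi^{(j)}=(1\{x_j\ge k\})_{k=1}^{k_j}$ satisfies $\mathbb E\operatorname{Cov}(\phi^{(j)}\mid h)\succeq cI$.
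- (iii) Writing $\mathbb E[x\mid h]=\mu+\Gamma^\top h$, we have $d_q(\Gamma)\ge c\sqrt p$.
- (iv) The response is $y=f_0(x)+h^\top\delta+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma^2>\nu$. Here $f_0(x)=\sum_{j\in J}f_j(x_j)$, $1\le|J|\le C$, $|f_j|\le C$ and $\|\delta\|\le C$.

**Theorem 4.1 (Consistency above the threshold).** *Suppose Assumption 3 holds, $\sqrt{n\log n}\ll p\ll n/\log n$, and $p\log p/n\ll\eta_n\ll1$. With probability tending to one, every split made before time $\hat m$ is on a variable in $J$, and*
$$\hat m\lesssim\frac np\log\frac1{\eta_n},\qquad\|\hat f_{\hat m}-f_0\|_n^2\lesssim\eta_n .$$
*If $f_0$ is linear with variance bounded away from zero, then $\|\hat f_{m_n}\|_n=o_P(1)$ whenever $m_n\ll n/p$.*

For the other side of the threshold, fix $\pi\in(0,1/2)$ and $\beta,\delta\ne0$. Take independent $h\sim\mathrm{Bernoulli}(\pi)$, $E_j\sim\mathrm{Bernoulli}(1/2)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, and set
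$$x_1=E_1,\qquad x_j=h+E_j\quad(2\le j\le p),\qquad y=\beta x_1+\delta h+\varepsilon.\tag{5}$$
This is an instance of (1), and it satisfies Assumption 3 when $\nu<\sigma^2$.

**Theorem 4.2 (Inconsistency below the threshold).** *In model (5), let $1\ll p\ll\sqrt n$.*

*(a) Self-tuned stump boosting with $\nu<\sigma^2$ satisfies*
$$\inf_{m\ge0}\|\hat f_m-f_0\|_n^2\ge\min\big\{\beta^2/4,\ (1-2\pi)^2\pi(1-\pi)\delta^2\big\}-o_P(1).$$
*Just before its first split on $x_1$, the fit equals $(1-2\pi)\delta H$, up to $o_P(1)$ in $\|\cdot\|_n$.*

*(b) Replace $\Sigma_{\theta_m}^{-1}$ in (2) by the fixed LAVA matrix $(I+\tau XX^\top)^{-1}$, with $\tau\asymp1/n$ and $\nu<1$. Then $\|\hat f_{m_n}-f_0\|_n=o_P(1)$ if $m_n\to\infty$ sufficiently slowly.*

**Discussion.** Theorem 4.1 needs no separation between the signal and the factor directions: the causal covariates may load on $h$. It also needs no knowledge of $q$ or $J$.

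Theorem 4.2 rules out every stopping rule, including an oracle that knows $f_0$. For small $\pi$, the trees absorb almost the whole confounder before they use the causal variable. Part (b) shows that the failure is caused by the empirical-Bayes tuning.

The mechanism is as follows. The confounder has a component of norm $p^{-1/2}$ in $\|\cdot\|_n$ that is nonlinear in $X$, and the random effect cannot absorb it. For $p\ll\sqrt n$, this component outranks the signal in (3). The stumps fit it with about $p$ coefficients of size $1/p$. Each stump also has a linear part, which the loss barely penalizes, and these linear parts add up to a bias of order one.

## 5 Conclusion

Refitting the spectral loss changes the optimization path on which deconfounding depends. Well above $p\asymp\sqrt n$, the self-tuned algorithm still deconfounds, and its variance component indicates when to stop. Below this threshold, the window shrinks to a point for linear base learners and can disappear for trees. Our results therefore favor a fixed spectral level when $n\gg p^2$. The default regression experiments of NBS, with $n=1000$ and $p=250$, have $p$ well above $\sqrt n$.

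The analysis covers the Gaussian working likelihood, plain gradient steps and $p\ll n$. The tree results concern stumps on discrete covariates with latent classes. The negative result is proved for the family (5), and a factor $\sqrt{\log n}$ separates its range from that of Theorem 4.1. We do not claim that the rate in Theorem 4.1 is optimal. Deeper trees and continuous confounders for tree learners remain open.

## A Proofs for Section 2

Write $\rho_i=\langle r,u_i\rangle$, $v_i=\sigma_e^2+\sigma_r^2d_i^2$ and $w_i=d_i^2/v_i$. In the basis of right singular vectors, $a=a(r)$ has coordinates $\rho_i/d_i$, and $z$ has coordinates $w_i\rho_i/d_i$.

### A.1 Proof of Proposition 2.1

The objective is at least $n\log\sigma_e^2+\|r^\perp\|^2/\sigma_e^2$, and it diverges as $\sigma_r^2\to\infty$. Hence a minimizer exists. Differentiating in $\sigma_r^2$ gives (a), that is,
$$\sum_iw_i\rho_i^2/v_i\le\sum_iw_i .$$
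Minimizing over a common scale factor gives $r^\top\Sigma^{-1}r=n$.

Since $w_p\le w_i\le w_pd_i^2/d_p^2$, we have $\sum_iw_i\le\kappa pw_p$, and (a) yields
$$\sum_i\rho_i^2/v_i\le\kappa p.\tag{6}$$
Together with $n=\|r^\perp\|^2/\sigma_e^2+\sum_i\rho_i^2/v_i$, this proves (b).

For (c), put $s=\sigma_r^2$ and $t=\sigma_e^2/d_p^2$, so that $1/(s+t)=w_p\le w_i\le1/s$. By (a),
$$\|a\|^2\le(s+t)^2\sum_iw_i\le\min\{p(s+t)^2/s,\ \kappa p(s+t)\}.$$
The right side is at most $p(s+3t)$ if $s\ge t$, and at most $2\kappa pt$ otherwise. If $s>0$, equality in (a) gives $\|a\|^2\ge s^2\sum_iw_i\ge ps^2/(s+t)\ge p(s-t)$. For $s=0$ this lower bound is trivial.

For (d), keep $\theta$ fixed and let $g=\Pi\Sigma^{-1}r$. The objective changes by $-2\nu\|g\|^2+\nu^2g^\top\Sigma^{-1}g\le-\nu\|g\|^2$. Minimizing over $\theta$ can only lower it further. ∎

### A.2 Asymptotic form

**Lemma A.1.** *Suppose $p/n\to0$, $d_p^2\gtrsim n$, $\operatorname{tr}(X^\top X)\lesssim np$ and $\|r^\perp\|_n\asymp1$. Uniformly in $r$,*
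$$\sigma_e^2=\|r^\perp\|_n^2+O(p/n),\qquad p\sigma_r^2=\|a\|^2+O(p/n),\qquad\|z\|\lesssim\sqrt{np}.\tag{7}$$
*Uniformly over any set of residuals on which $n\|a\|^2/p\to\infty$,*
$$w_i=(1+o(1))\frac p{\|a\|^2},\qquad\Big\|z-\frac{p\,a}{\|a\|^2}\Big\|=o\Big(\frac p{\|a\|}\Big),\tag{8}$$
$$L(r)=c_X+p\log\|a\|^2+(n-p)\log\|r^\perp\|^2+o(p),\tag{9}$$
*where $c_X$ depends only on $X$.*

*Proof.* We have $\kappa\lesssim1$, so (7) follows from Proposition 2.1. Since $1/w_i=\sigma_r^2+O(1/n)$, so does (8). The objective defining $L(r)$ equals $\log\det(X^\top X)+G_1+G_2$, where
$$G_1=\sum_i(w_i\rho_i^2/d_i^2-\log w_i),\qquad G_2=(n-p)\log\sigma_e^2+\|r^\perp\|^2/\sigma_e^2 .$$
The formula for $w_i$ in (8) holds both at the minimizer and at $\theta'=(\|a\|^2/p,\ \|r^\perp\|^2/(n-p))$. At both points, $G_1=p+p\log(\|a\|^2/p)+o(p)$. As $\theta'$ minimizes $G_2$, these two evaluations bound $L(r)$ from below and above, which gives (9). ∎

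## B Proofs for Section 3

### B.1 Proof of Theorem 3.1, Corollary 3.2 and Proposition 3.4

Since $r_m^\perp=\varepsilon^\perp$, Lemma A.1 applies, and $\sigma_{e,m}^2\to\sigma^2$ uniformly in $m$. Put
$$y_{i,m}=\frac{\langle r_m,u_i\rangle}{\sqrt n},\quad A_m=\sum_{i\le q}y_{i,m}^2,\quad B_m=\sum_{i>q}y_{i,m}^2,\quad\omega_m=\frac{n\sigma_{r,m}^2}{\sigma_{e,m}^2},\quad M=\frac np+\sqrt n,$$
and let $\lambda_i=p\gamma_i$ for $i\le q$. The recursion is
$$y_{i,m+1}=\Big(1-\frac{\nu}{\sigma_{e,m}^2(1+\omega_m\lambda_i)}\Big)y_{i,m},\tag{10}$$
with all factors in $(0,1)$. By Assumption 2, $B_0=S+o(1)$ and $y_{i,0}=g_i+o(1)$ for $i\le q$. Since $\hat f_m-f_0=g_0+P\varepsilon-Pr_m$,
$$\|\hat f_m-f_0\|_n^2=B_m+\sum_{i\le q}(g_i-y_{i,m})^2+o(1)\tag{11}$$
uniformly in $m$. We have $\|a(r_m)\|^2\asymp B_m+A_m/p$ and $\|z\|^2\gtrsim n^2pA_m/(1+\omega_mp)^2$. Thus (7) gives
$$1+\omega_m\asymp1+\frac{nB_m}p+\frac{nA_m}{p^2},\qquad\frac{\sqrt{A_m}}{1+\omega_mp}\lesssim\frac1{\sqrt n}.\tag{12}$$
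In particular, $A_m$ and $B_m$ decrease to zero for each large $n$.

*Step 1: the confounder does not move while the signal is learned.* By (10),
$$B_m-B_{m+1}\gtrsim B_m/(1+\omega_m).\tag{13}$$
Let $m_1$ be the first time that $B_m\le p^{-2}$. Then (13) implies $\sum_{m<m_1}(1+\omega_m)^{-1}\lesssim\log p$. One step moves $(y_{i,m})_{i\le q}$ by at most a constant times
$$\frac{\sqrt{A_m}}{1+\omega_mp}\lesssim\frac{1/p+n^{-1/2}}{1+\omega_m}.$$
This inequality is immediate for $\omega_m\ge1$ and follows from (12) otherwise. Hence $y_{i,m}=g_i+o(1)$ for all $i\le q$ and $m\le m_1$.

*Step 2: the signal.* Fix a small $\alpha>0$, and let $m_\alpha$ be the first time that $B_m\le\alpha$. For $m<m_\alpha$, we have $\omega_m\to\infty$, and (8) gives $\sum_i\rho_i^2/v_i=p(1+o(1))$. By (10), $A_m+B_m$ then decreases by $(2\nu p/n)(1+o(1))$ per step. By Step 1, $B_m=S-2\nu pm/n+o(1)$ for $m\le m_\alpha$, and $m_\alpha=T_0(1-\alpha/S+o(1))$. After $m_\alpha$, both $B_m$ and $S(1-m/T_0)_+$ are at most $\alpha+o(1)$. As $\alpha$ is arbitrary,
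$$\sup_m|B_m-S(1-m/T_0)_+|\to0.\tag{14}$$

By (12), $1\lesssim(1+n/p^2+nB_m/p)/(1+\omega_m)$. Summing this and using (13), we obtain for $0<\zeta<\alpha$
$$\#\{m:\zeta<B_m\le\alpha\}\lesssim(1+n/p^2)\log(e/\zeta)+n\alpha/p.\tag{15}$$
Taking $\zeta=p^{-2}$ and then $\alpha\downarrow0$ shows that $m_1=T_0+o(M)$.

*Step 3: the confounder.* Since $\Psi(\omega)\asymp\omega^2/(1+\omega)$,
$$T'(t)\asymp nQ(t)/p+\sqrt{nQ(t)}.$$
Thus $T'\asymp M$ on bounded intervals, and $T(\infty)-T_0\asymp M$. As $\Psi(\omega)/\omega$ is increasing, $\log\Psi^{-1}(y)$ is a $1$-Lipschitz function of $\log y$. Hence $\log T'$ is uniformly Lipschitz.

Let $m_2$ be the first time that $A_m\le\alpha$. For $m_1\le m<m_2$, (12) gives $\omega_mp\gtrsim\sqrt{n\alpha}$. In particular $\sigma_r^2>0$, and equality in Proposition 2.1(a) reads
$$\sum_{i\le p}\frac{y_{i,m}^2}{\lambda_i}\Big(\frac{\omega_m\lambda_i}{1+\omega_m\lambda_i}\Big)^2=\frac{\sigma_{e,m}^2}n\sum_{i\le p}\frac{\omega_m^2\lambda_i}{1+\omega_m\lambda_i}.$$
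On the left, the terms $i>q$ sum to $O(p^{-2})$. In the sum on the right, the terms $i\le q$ contribute $O(\omega_m)=o(p\Psi(\omega_m))$. Therefore
$$\Psi(\omega_m)=(1+o(1))\frac n{\sigma^2p^2}\sum_{i\le q}\frac{y_{i,m}^2}{\gamma_i}.\tag{16}$$

Define $t_m=\sum_{m_1\le k<m}\nu/(\sigma^2p\omega_k)$, whose increments tend to zero. By (10), $y_{i,m}=y_{i,m_1}\exp\{-(1+o(1))t_m/\gamma_i\}$ for $i\le q$ and $m_1\le m\le m_2$. So $t_m$ is bounded in terms of $\alpha$, and $y_{i,m}=g_ie^{-t_m/\gamma_i}+o(1)$. Inserting this in (16) gives $T(t_{m+1})-T(t_m)=1+o(1)$. Summation yields $T(t_m)=m+o(M)$, and hence $t_m=t(m)+o(1)$.

For $m\le m_1$ we have $t(m)=o(1)$. For $m>m_2$, the vectors $(y_{i,m})_{i\le q}$ and $(g_ie^{-t(m)/\gamma_i})_{i\le q}$ both have norm at most $\sqrt\alpha+o(1)$. Letting $\alpha\downarrow0$, their difference tends to zero uniformly in $m$. With (11) and (14), this proves the theorem.

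The limiting risk vanishes exactly when $\liminf m_n/T_0\ge1$ and $t(m_n)\to0$. The latter means $(m_n-T_0)_+=o(M)$, which gives Corollary 3.2.

For Proposition 3.4, (6) gives $\|P\Sigma^{-1}r_m\|_n^2\lesssim p/n$. The statistic in (4) is therefore $\|a(r_m)\|^2+O(p/n)$. It follows that $\hat m\le m_1$ and $B_{\hat m}\lesssim\eta_n$. Step 1 and (11) finish the proof. ∎

### B.2 Factor-model verification

We use Theorem 5.39 of Vershynin (2012). If an $n\times k$ matrix has independent sub-Gaussian rows with identity second moment matrix, its singular values lie within $C\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm.

With $\Sigma_X=\Gamma^\top\Gamma+\Sigma_E$, this gives
$$X^\top X/n=\Sigma_X^{1/2}(I+o_P(1))\Sigma_X^{1/2},\tag{17}$$
where the error is in operator norm. Assumption 1 follows.

Let $b_0=\Sigma_E^{-1}\Gamma^\top(I+\Gamma\Sigma_E^{-1}\Gamma^\top)^{-1}\delta$ be the population regression coefficient of $h^\top\delta$ on $x$. Then $\|b_0\|\lesssim p^{-1/2}$. Put $g_0=Xb_0$ and redefine $\varepsilon$ as $Y-X(\beta_0+b_0)$. This vector is Gaussian and independent of $X$, with variance $\sigma^2+O(1/p)$. Hence $\|g_0\|_n\asymp1$, and the conditions on $\varepsilon$ hold. Finally,
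$$\|(I-\hat P_H)g_0\|_n\le\sqrt{\lambda_{q+1}}\,\|b_0\|\to0,\qquad\|\hat P_Hf_0\|_n\le\frac{\|X^\top X\beta_0\|}{\sqrt n\,d_q}\lesssim\frac{\|\Sigma_X\beta_0\|}{\sqrt p}+o_P(1)\to0 .$$

### B.3 Proof of Theorem 3.3

Fix a fold. Let $X,Y,n,T_0$ refer to its training part, and let the subscript $v$ mark its validation part. Put $\hat\beta=a(Y)$ and $\tau_m=\omega_m/n$. The BLUP-corrected prediction is $X_v(\hat\beta-\Delta_m)$, where
$$\Delta_m=(I+\tau_mX^\top X)^{-1}a(r_m).$$
Its validation error exceeds that of $\hat\beta$ by
$$\mathcal E_m=2\xi^\top\Delta_m+\|X_v\Delta_m\|^2/n_v,\qquad\xi=X_v^\top(Y_v-X_v\hat\beta)/n_v .$$
Write $|\Delta|^2=\Delta^\top\Sigma_X\Delta$. Relation (17) holds for both parts of the sample. Given all covariates, $\xi$ is therefore centered Gaussian with covariance at most $C\Sigma_X/n$. The supremum of $|\xi^\top\Delta|/|\Delta|$ is $O_P(\sqrt{p/n})$ over $\mathbb R^p$, and $O_P(n^{-1/2})$ over the span of the top $q$ right singular vectors of $X$.

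*Late iterations.* Let $m_*$ be the first time that $B_m\le(p/n)^4$. By Step 2 and (15), $m_*\le(1+o_P(1))T_0$. For $m\ge m_*$, the top-$q$ part of $\Delta_m$ has $|\cdot|$-norm $O(n^{-1/2})$ by (12), and the remaining part has norm $O(p^2/n^2)$. Since $p\gg\sqrt n$,
$$\inf_{m\ge m_*}\mathcal E_m\ge-O_P\big(1/n+(p/n)^{5/2}\big)=-o_P(p^2/n^2).\tag{18}$$

*Iteration zero.* We have $\|\hat\beta-\beta_0\|=o_P(1)$, so (7) gives $1/\tau_0=(1+o_P(1))p\sigma^2/\|\beta_0\|^2$. With $\Omega=(X^\top X)^{-1}$, we have $|\Delta_0-\Omega\hat\beta/\tau_0|=O_P(p^2/n^2)$. Replacing $\Delta_0$ by $\Omega\hat\beta/\tau_0$ thus changes $\mathcal E_0$ by $o_P(p^2/n^2)$.

Let $\tilde\beta=\hat\beta-\beta_0-b_0$, so that $\xi=X_v^\top\varepsilon_v/n_v-X_v^\top X_v\tilde\beta/n_v$. Both $\xi^\top\Omega(\beta_0+b_0)$ and $\varepsilon_v^\top X_v\Omega\tilde\beta/n_v$ are conditionally centered Gaussian, with standard deviation $O_P(n^{-3/2})=o_P(p/n^2)$. Next, $|\tilde\beta|^2=O_P(p/n)$ and $|\Omega\tilde\beta|\lesssim|\tilde\beta|/n$, so (17) gives
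$$\tilde\beta^\top\frac{X_v^\top X_v}{n_v}\Omega\tilde\beta=\frac{\|\tilde\beta\|^2}n+o_P\Big(\frac p{n^2}\Big)=\frac{\sigma^2\operatorname{tr}\Sigma_X^{-1}}{n^2}+o_P\Big(\frac p{n^2}\Big).$$
Also $\|X_v\Omega\hat\beta\|^2/n_v=(\beta_0^\top\Sigma_X^{-1}\beta_0+o_P(1))/n^2$. Altogether,
$$\mathcal E_0=\frac{\sigma^4p^2}{n^2\|\beta_0\|^2}\Big\{\frac{\beta_0^\top\Sigma_X^{-1}\beta_0}{\|\beta_0\|^2}-\frac{2\operatorname{tr}\Sigma_X^{-1}}p+o_P(1)\Big\}.$$
The first ratio in the braces is at most $1/\lambda_{\min}(\Sigma_E)$. By interlacing, $\operatorname{tr}\Sigma_X^{-1}\ge(p-q)/\lambda_{\max}(\Sigma_E)$. The expression in braces is therefore negative and bounded away from zero, with probability tending to one.

By (18), every fold prefers $m=0$ to all $m\ge m_*$. The value of $T_0$ on a training part is $1-1/K+o_P(1)$ times its value on the full sample. This proves the first claim, and Theorem 3.1 gives the second. ∎

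## C Proofs for Section 4

Let $\Phi$ be the matrix of all centered stumps $1\{x_j\ge k\}$. Each column $X_j$ is the sum of the stumps on variable $j$. The pseudo-response $\Sigma^{-1}r$ is centered. The base learner therefore selects a column $\phi$ of $\Phi$ maximizing $|s(\phi)|$, where
$$s(v)=\langle v,\Sigma^{-1}r\rangle_n/\|v\|_n ,$$
and the fit changes by $\nu s(\phi)\phi/\|\phi\|_n$.

### C.1 Properties of the design

**Lemma C.1.** *Suppose Assumption 3 holds and $\varrho:=\sqrt{p\log p/n}+p^{-1/2}\to0$. Put $\xi=H\delta+\varepsilon$. With probability tending to one, the following hold uniformly.*

*(i) $\|\phi\|_n\asymp1$, $\|\Phi u\|_n\gtrsim\|u\|$, and $\|a(\Phi u)\|+\|(\Phi u)^\perp\|_n\lesssim\|u\|$.*

*(ii) For a stump $\phi$ on variable $j$, $\|a(\phi)-\alpha_\phi e_j\|\lesssim\varrho$ with $|\alpha_\phi|\lesssim1$. For stumps $\phi,\psi$ on different variables, $|\langle\phi^\perp,\psi^\perp\rangle_n|\lesssim\varrho$.*

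*(iii) $\|a(\xi)\|\lesssim\varrho$ and $|\langle\phi^\perp,\xi\rangle|\lesssim\sqrt{n\log p}+n/p$.*

*(iv) Let $V$ be the span of the stumps on $J$. Every $\Delta\in V$ can be written as $X_Jb+v$, with $v\in V$ and $\|v\|_n\lesssim\|\Delta^\perp\|_n$.*

*(v) At every iteration of (2), $\sigma^2-o(1)\le\sigma_e^2\lesssim1$, and Lemma A.1 and Proposition 2.1(d) apply.*

*Proof.* For uncentered vectors, $a(\cdot)$ and $\perp$ are applied after centering. Let $\tilde\Phi$ and $E$ be the uncentered stumps and covariates minus their conditional means given $h$. The rows of $Z=[\mathbf 1,H,\tilde\Phi]$, with $H$ uncentered, are uniformly sub-Gaussian by conditional independence. Their second moment matrix has eigenvalues of order one. By the bound quoted in Appendix B.2, all singular values of $Z$ are of order $\sqrt n$.

Modulo constant vectors, $\Phi=\tilde\Phi+HG$ with $\|G\|\lesssim\sqrt p$. This gives the first two claims in (i), as well as $d_p^2\gtrsim n$ and $\operatorname{tr}(X^\top X)\lesssim np$. Put $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$, so that $\|\Gamma^+\|\lesssim p^{-1/2}$. Modulo constants, $H=X\Gamma^+-E\Gamma^+$, whence
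$$\|a(H)\|\lesssim p^{-1/2},\qquad\|H^\perp\|\le\|E\Gamma^+\|\lesssim\sqrt{n/p}.\tag{19}$$
The rest of (i) follows.

Let $\alpha_\phi$ be the population regression coefficient of $\tilde\phi$ on $E_j$, and put $\phi^\circ=\tilde\phi-\alpha_\phi E_j$. Modulo constants, $\phi=\alpha_\phi X_j+Hc_\phi+\phi^\circ$ with $\|c_\phi\|\lesssim1$. In the population, $\phi^\circ$ is bounded and orthogonal to $1$, to $h$, to all coordinates of $E$, and to $\psi^\circ$ for stumps $\psi$ on other variables. By Hoeffding's inequality and a union bound, all the corresponding sample inner products are $O(\sqrt{n\log p})$. The projection of $\phi^\circ$ onto $\operatorname{col}[\mathbf 1,H,E]\supset\operatorname{col}[\mathbf 1,X]$ thus has norm $O(\sqrt{p\log p})$. Consequently $\|a(\phi^\circ)\|\lesssim\varrho$ and
$$\|\phi^\perp-\phi^\circ\|\lesssim\sqrt{p\log p}+\sqrt{n/p}=\sqrt n\,\varrho.\tag{20}$$
With (19), this proves (ii).

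For (iii), we have $(\phi^\perp)^\top H=-(\phi^\perp)^\top E\Gamma^+$ and $\|(\phi^\circ)^\top E\Gamma^+\|\lesssim\sqrt{n\log p}$. Now (19) and (20) bound the contribution of $H\delta$. Gaussian tail bounds, conditional on $X$, bound that of $\varepsilon$.

For (iv), write $\Delta=\sum_\phi u_\phi\phi$ and take $b_j=\sum_{\phi\text{ on }j}\alpha_\phi u_\phi$. Then $v=\Phi u'$ satisfies $\sum_\phi u'_\phi\phi^\circ=\tilde\Phi u'$. Only boundedly many stumps are involved, so (20) gives $\|\Delta^\perp\|_n=\|v^\perp\|_n\gtrsim\|u'\|\gtrsim\|v\|_n$.

For (v), every residual differs from $\varepsilon$ by an element of $\operatorname{col}(Z)$, which has dimension $O(p)$. Hence $\sigma_e^2\ge\|r_m^\perp\|_n^2\ge\sigma^2-o(1)>\nu$, and $L(r_m)$ is nonincreasing. Thus
$$n\log\sigma_e^2+n\le L(r_m)\le L(Y)\le n\log\|Y\|_n^2+n,$$
so $\sigma_e^2\le\|Y\|_n^2\lesssim1$. ∎

### C.2 Proof of Theorem 4.1

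We work on the event of Lemma C.1. As in exact-recovery arguments for greedy algorithms (Tropp, 2004), we show by induction that the best stump on $J$ beats all other stumps. Suppose $\Delta=f_0-\hat f_m\in V$, and put
$$N=\|\Delta^\perp\|_n,\qquad D=\|a(r_m)\|,\qquad\ell=\|z\|/n\lesssim\sqrt{p/n}.$$
Parts (i), (iii) and (iv) of the lemma give
$$\|\Delta\|_n\lesssim N+D+\varrho.\tag{21}$$
Let $s_J$ be the largest $|s(\phi)|$ over stumps on $J$. By (i), $s_J\asymp\sup_{v\in V}|s(v)|$. In the present regime, the second bound in (iii) is $o(p)$. We apply (3), testing with the vector $v$ of (iv) for the lower bound, and obtain
$$cN-C\ell-o(p/n)\le s_J\lesssim N+\ell+o(p/n).\tag{22}$$
For a stump $\phi$ on $k\notin J$, parts (ii) and (iv) give
$$|s(\phi)|\lesssim\varrho(N+\ell)+|z_k|/n+o(p/n).\tag{23}$$

*The nonlinear part.* Suppose $N\ge C_0\sqrt{p/n}$, with $C_0$ a large constant. By (22) and (23), the selected stump $\phi$ is on $J$, and $s=s(\phi)$ satisfies $|s|\asymp N$. By (3), $\langle\phi^\perp,\Delta^\perp\rangle_n/\|\phi\|_n=\sigma_e^2s(1+O(1/C_0))$. So $N^2$ changes by at most
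$$-\nu s^2\{2\sigma_e^2(1-O(1/C_0))-\nu\}\le-cN^2 .$$
After $m_0=O(\log n)$ steps, of total length $O(1)$, we therefore have $N<C_0\sqrt{p/n}$ and $D\lesssim1$. Below this level of $N$, steps have length $O(\sqrt{p/n})$. Thus $N\lesssim\sqrt{p/n}$ from $m_0$ on, for as long as the splits are on $J$.

*The linear part.* Let $m_0\le m<\hat m$, with all earlier splits on $J$. All scores are $O(\sqrt{p/n})$. Since the rule has not stopped, (7) gives $D^2\ge\eta_n/2$, so (8) and (9) apply. By (iii) and (iv), $\|r_m^\perp\|^2=\|\xi^\perp\|^2+O(p)$. Hence
$$L(r_m)=\text{const}+p\log D^2+O(p).\tag{24}$$
Since $L(r_m)\le L(r_{m_0})$, we conclude that $D\lesssim1$. Consequently $\|\Delta\|_n\lesssim1$ and $\ell\asymp p/(nD)\gtrsim p/n$.

By (ii) and (iii), the part of $a(r_m)$ outside $J$ has norm $O(\varrho)=o(D)$. By (8), $|z_k|/n=o(\ell)$ for $k\notin J$, so the right side of (23) is $o(N+\ell)$. Testing with $v=X_Ja(r_m)_J$ gives $s_J\gtrsim\ell$. Combined with (22), this yields $s_J\gtrsim N+\ell$. The next split is therefore on $J$, which completes the induction.

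By Proposition 2.1(d), each of these steps lowers $L$ by at least $cp^2/n$. By (24), $L$ varies by $O(p\log(1/\eta_n))$ over $m_0\le m<\hat m$. This bounds $\hat m$. At time $\hat m$, (7) and (22) give $D^2+N^2\lesssim\eta_n$, and (21) gives the error bound.

If $f_0$ is linear with variance bounded below, then $m_0=0$ and initially $D\asymp1$. Until $D$ has halved, (24) and Proposition 2.1(d) bound the sum of squared step lengths by $O(p/n)$. By the Cauchy–Schwarz inequality, $\|\hat f_m\|_n\lesssim\sqrt{mp/n}$ up to and including that time. Halving $D$ requires $\|\hat f_m\|_n\gtrsim1$, so the bound holds for all $m\ll n/p$. ∎

### C.3 Proof of Theorem 4.2(a)

For $j\ge2$, let $\phi_j$ and $\psi_j$ be the centered versions of $1\{x_j=2\}$ and $1\{x_j\ge1\}$, and put $\Phi_2=(\phi_j)_{j\ge2}$. Since $\phi_j+\psi_j=X_j$, we have $\psi_j^\perp=-\phi_j^\perp$. Moreover, $\mathbb P(x_j=2)=\pi/2<(1-\pi)/2=\mathbb P(x_j=0)$. With probability tending to one, therefore,
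$$\|\phi_j\|_n\le(1-c)\|\psi_j\|_n\qquad\text{for all }j\ge2.\tag{25}$$

*The least-squares fit.* The pair $(\psi_j,\phi_j)$ has slope $(1/2,1/2)$ in $h$ and mean conditional covariance $\operatorname{diag}(1-\pi,\pi)/4$. By the Sherman–Morrison formula, the population regression of $y$ on all stumps has coefficients $2\pi\delta/p$ on $\psi_j$ and $2(1-\pi)\delta/p$ on $\phi_j$. Each sample covariance between a stump and the population residual has second moment $O(1/n)$. By Lemma C.1(i), the sample coefficient vector differs from the population one by $O_P(\sqrt{p/n})=o_P(p^{-1/2})$. Hence $Y=Xb^*+\Phi_2t^*+r^*$, with $r^*\perp\operatorname{col}(\Phi)$ and
$$b^*=\beta e_1+\frac{2\pi\delta}p\iota+o(p^{-1/2}),\qquad t^*=\frac{2(1-2\pi)\delta}p\iota+o(p^{-1/2}).$$
Here $\iota$ has entries one at $j=2,\dots,p$, and errors are in Euclidean norm.

Call an iterate *regular* if it has the form $bX_1+\Phi_2t$. For such an iterate put $N=\|(\Phi_2(t^*-t))^\perp\|_n$. Lemma C.1(i) gives $N\asymp\|t^*-t\|$ and
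$$a:=a(r)=(\beta-b)e_1+\frac{2\pi\delta}p\iota+O(N)+o(p^{-1/2}),\qquad\|r^\perp\|^2=\|r^*\|^2+nN^2.\tag{26}$$
The initial iterate is regular, with $N\lesssim p^{-1/2}$.

*Claim.* Suppose an iterate is regular and
$$na_1^2/p\to\infty,\qquad\|a\|\lesssim|a_1|,\qquad\max_{j\ge2}|a_j|=o(|a_1|).\tag{27}$$
Then the next iterate is regular, and $N$ does not increase.

To prove the claim, note that (8) and (27) give $|s(X_1)|\asymp\|z\|/n$ and $\max_{j\ge2}|z_j|=o(\|z\|)$. Put $\chi_j=\langle\phi_j^\perp,r^\perp\rangle_n/\sigma_e^2$. By (3) and Lemma C.1(ii),
$$\|\phi_j\|_n\,s(\phi_j)=\chi_j+o(\|z\|/n),\qquad\|\psi_j\|_n\,s(\psi_j)=-\chi_j+o(\|z\|/n).\tag{28}$$
If variable $j\ge2$ is selected, then $|\chi_j|\gtrsim\|z\|/n$, and (25) forces the choice of $\phi_j$. The change in $N^2$ is then at most $-\nu s(\phi_j)^2\{2\sigma_e^2(1+o(1))-\nu\}<0$. If $X_1$ is selected, $N$ is unchanged. This proves the claim.

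*Stage 1: before the first split on $x_1$.* Here $b=0$, so (26) implies (27), and $\|z\|\asymp p$. Each step lowers $N^2$ by at least $c(p/n)^2$. Hence $X_1$ is first selected at some finite iteration $m_1$. At that iteration, (28) gives $\max_j|\chi_j|\lesssim p/n$, so
$$N^2=\sigma_e^2\sum_j(t^*_j-t_j)\chi_j\lesssim\sqrt p\,N\,p/n .$$
Since $p\ll\sqrt n$, it follows that
$$nN^2\lesssim p^3/n=o(p),\qquad N=o(p^{-1/2}).\tag{29}$$

*Stage 2: learning the signal.* Fix $\zeta>0$, and let $m_2\le\infty$ be the first time after $m_1$ that $|a_1|<\zeta p^{-1/2}$. For $m_1\le m<m_2$, (26) and (29) imply (27). By induction, all iterates up to and including $m_2$ are regular, and (29) holds from $m_1$ on. Since $\Phi_2t=\tfrac12(\sum_jt_j)H+O(\|t\|)$ in $\|\cdot\|_n$,
$$\|\Phi_2t-(1-2\pi)\delta H\|_n\to0\qquad(m_1\le m\le m_2).$$
At $m=m_1$, this is the second assertion of part (a).

As $X_1$ is independent of $\Phi_2$, its projection onto $\operatorname{col}(\Phi_2)$ has squared norm $O_P(p)$. Every regular iterate therefore satisfies
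$$\|\hat f_m-f_0\|_n^2\ge(1-o(1))\{(b-\beta)^2/4+\|\Phi_2t\|_n^2\}.$$
Since $\|H\|_n^2\to\pi(1-\pi)$, this proves the lower bound for all $m\le m_2$.

*Stage 3: all later iterations.* Suppose $m_2<\infty$. By (26) and (29),
$$c\le\sqrt p\,\|a(r_{m_2})\|\le2\pi|\delta|+\zeta+o(1).$$
For $m>m_2$, we have $L(r_m)\le L(r_{m_2})$ and $\|r_m^\perp\|^2\ge\|r^*\|^2=\|r_{m_2}^\perp\|^2-o(p)$. If $\|a(r_m)\|\ge\|a(r_{m_2})\|$, then (9) applies to both residuals, because $n/p^2\to\infty$. Uniformly in $m>m_2$, we conclude that
$$\|a(r_m)\|\le(1+o(1))\|a(r_{m_2})\| .$$
For any $a$, we have $Xa=(\sum_{j\ge2}a_j)H+O(\|a\|)$ in $\|\cdot\|_n$. Also $|\langle r_m^\perp,H\rangle_n|\lesssim p^{-1/2}$ by (19). The Cauchy–Schwarz inequality now gives
$$|\langle r_m,H\rangle_n|\le(2\pi|\delta|+\zeta)\|H\|_n^2+o(1).$$
Taking the inner product of $\hat f_m-f_0=\delta H+\varepsilon-r_m$ with $H$ yields
$$\|\hat f_m-f_0\|_n\ge\{(1-2\pi)|\delta|-\zeta\}\|H\|_n-o(1).$$
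Since $\zeta$ is arbitrary, part (a) follows. ∎

### C.4 Proof of Theorem 4.2(b)

Put $W=(I+\tau XX^\top)^{-1}$ and $R=X^\top WX=(\tau I+(X^\top X)^{-1})^{-1}$. Then $\|R\|\lesssim n$ and
$$\langle v,Wr\rangle=\langle v^\perp,r^\perp\rangle+a(v)^\top R\,a(r).$$
As $x_1$ is independent of the other covariates, $\|X^\top X_1/n-e_1/4\|=O_P(\sqrt{p/n})$. Hence $n(X^\top X)^{-1}e_1=4e_1+o_P(1)$ and $Re_1/n=e_1/(n\tau+4)+o_P(1)$.

Suppose the current fit is $bX_1$, with $b$ bounded. Then $a(r)=(\beta-b)e_1+o_P(1)$. By Lemma C.1(ii) and (iii), all stumps on $j\ge2$ have score $o_P(1)$, uniformly, whereas
$$\langle X_1,Wr\rangle_n=\frac{\beta-b}{n\tau+4}+o_P(1).$$
By induction, for each fixed $m$, the first $m$ splits are on $x_1$ with probability tending to one, and
$$\beta-b_m=\beta\Big(1-\frac{4\nu}{n\tau+4}\Big)^m+o_P(1).$$
The factor in parentheses is bounded away from zero and one. By a diagonal argument, the same statement holds for all sufficiently slowly growing $m_n$, and then $b_{m_n}\to\beta$ in probability. ∎
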